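# WHEN FACET CHARGES DO NOT INTEGRATE: SHARP LIMITS ON ONE PROPER SCORE FOR MANY DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proper-majorant distortion measures how well one proper score can protect $m$ finite-action tasks under misspecification. Its known exact values come from two tools: a lower bound that adds curvature charges on decision facets, and a score that adds a polyhedral term to a smooth baseline. We show that, even with common tie-breaking, each tool can be off by a factor arbitrarily close to $m$, the largest possible.

For every $K\ge3$ and $\eta>0$, we construct tasks on $K$ outcomes with distortion at most $1+\eta$ on every hyperplane section of the simplex. On the whole simplex, their distortion tends to $m$ as the baseline weight vanishes. With a heavy, strongly convex baseline it is at most $1+\eta$, yet every smooth-plus-polyhedral score has factor at least $m$. For $K\ge4$, the charge bound can fail equally badly at all baseline weights at once. For $K=3$ and a strongly convex baseline, a charge bound $c$ implies distortion at most $2c-1$ in the heavy-baseline limit, and this is sharp at every integer $c$.

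For arbitrary arrangements, finite linear programs give the light-baseline limit and, under strong convexity, the heavy-baseline limit. Finally, the worst-case factor for protecting all tied actions is exactly $mK$.

## 1 INTRODUCTION

A forecaster with a misspecified model must choose which errors to make, and the training score makes that choice. When several users act on the forecast, one wants a score whose minimizer serves all of them.

Anonymous (2027) formalizes this goal. For task regrets $R_1,\dots,R_m$ and a baseline divergence $D_0$, set

$$T_0=\max_jR_j,\qquad T_\varepsilon=\varepsilon D_0+T_0 .$$

The *proper-majorant distortion* $\kappa^\star_\varepsilon$ is the infimum of the $\kappa$ for which some proper-score divergence $D$ satisfies

$$T_\varepsilon(p,q)\le D(p,q)\le\kappa T_\varepsilon(p,q)\quad\text{for all }p,q. \tag{1}$$

That paper proves that $\kappa^\star_\varepsilon$ is the best worst-case ratio between the target risk of a score minimizer and the least target risk in its class. Adding the task losses to the baseline gives $\kappa^\star_\varepsilon\le m$.

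Its exact results for finite actions follow one pattern. Each decision facet forces a kink in the score's entropy. Adding these *charges* along segments gives a lower bound, which we call $\kappa^{\rm ch}_\varepsilon$. A polyhedral function with exactly those charges then attains the bound. This works for binary outcomes and for independent shared components. General arrangements are left open, as is protection of all tied actions beyond two outcomes.

We determine how far this pattern extends. The difficulty is that the forced charges need not be the kinks of any function. With common tie-breaking, the consequences depend on the number of outcomes and on the baseline weight.

| Outcomes | Limit $\varepsilon\downarrow0$ | Limit $\varepsilon\to\infty$, strongly convex baseline |
|---|---|---|
| $K=2$ (known) | $\kappa^\star=\kappa^{\rm ch}$ | $\kappa^\star=\kappa^{\rm ch}$ |
| $K=3$ | $\kappa^{\rm ch}\le1+\eta$ with $\kappa^\star=m$ occurs | $\kappa^\star\le2\kappa^{\rm ch}-1$, sharp at integers |
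| $K\ge4$ | $\kappa^{\rm ch}\le1+\eta$ with $\kappa^\star=m$ occurs | $\kappa^{\rm ch}\le1+\eta$ with $\kappa^\star=m$ occurs |

Our main example (Theorem 4.1) also defeats every lower bound obtained by restricting to a proper affine section. At large baseline weight, the same example shows that finite-action tasks can require a different kind of score, whose charges vary along facets. We build such scores by gluing local linear programs (Theorem 3.1). Theorem 5.1 settles the worst case for tied actions.

## 2 CHARGES AND BALANCE

Let $\Delta=\Delta_K$ be the simplex, with $K\ge2$. Gradients and interiors are relative to its affine hull. Task $j$ is a finite set of affine *pieces*, its negative expected losses, with task weights absorbed. Let $G_j$ be their maximum. If the decoder selects the active piece $L$ at $q$, then $R_j(p,q)=G_j(p)-L(p)$.

For a function $F$ and a vector field $f$, write

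$$D_{F,f}(p,q)=F(p)-F(q)-\langle f(q),p-q\rangle .$$

Nonnegativity of $D_{F,f}$ is equivalent to $F$ being convex with subgradients $f$. Thus any pair satisfying (1) defines a strictly proper score. The baseline is $D_0=D_{F_0,\nabla F_0}$, where $F_0$ is strictly convex and $C^1$ near $\Delta$. It is *strongly convex* if $D_0(p,q)\ge\alpha\|p-q\|^2$ for some $\alpha>0$. A score is *smooth-plus-polyhedral* if $F=B+H$, where $B$ is convex and $C^1$ in the interior and $H$ is a maximum of finitely many affine functions.

Consider the coordinate hyperplanes and all hyperplanes on which two pieces of one task agree. They partition $\Delta$ into relatively open *faces*. Interior faces of codimension zero, one and two are *chambers*, *walls* and *ridges*. Faces of dimension zero are *vertices*.

Unless stated otherwise, ties are *common*. This means that a point $z$ in a chamber is fixed, and each task selects the active piece that is largest at $z$. Equivalently, it uses its piece on the chamber $\mathcal C(q)$ containing $q+t(z-q)$ for small $t>0$.

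Let $H$ be continuous and affine on chambers. Its *charge* $w_H(e)$ is the jump of its normal derivative across the wall $e$. At a ridge bordering $e$, let $u_e$ be the unit vector that is orthogonal to the ridge and points into $e$. For wall weights $w$, call $w(e)u_e$ the *force* of $e$. The weights are *balanced* at the ridge if the forces sum to zero.

**Lemma 2.1 (Classical integrability criterion).** *On an open convex set, wall weights are the charges of a continuous, chamberwise affine function if and only if they are balanced at every ridge. The function is unique up to an affine term. It is convex if and only if the weights are nonnegative.*

See Brandenburg et al. (2024, Section 3.1) for the whole space. The argument on a convex set is the same. One sums the affine jumps along a path. Balance says that the sum around each ridge vanishes, and every loop contracts without meeting faces of higher codimension.

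A pair $p\ne q$ is *generic* if both points lie in chambers and $[p,q]$ meets only chambers and walls. For such a pair, put

$$D_w(p,q)=\sum_{e\,\cap\,[p,q]\ne\varnothing}w(e)\,\operatorname{dist}(p,\operatorname{aff}e). \tag{2}$$

Telescoping the affine pieces gives $D_H=D_{w_H}$. If $H$ selects its slope from $\mathcal C(q)$, a sandwich $T_0\le D_H\le\kappa T_0$ extends from generic pairs to all pairs. Indeed, each term is continuous in $p$ and depends on $q$ only through $\mathcal C(q)$.

**Definition 2.2 (Charge bound).** Set $\mu(e)=\max_jw_{G_j}(e)$ and

$$\kappa^{\rm ch}_\varepsilon=\sup_{(p,q)\text{ generic}}\frac{\varepsilon D_0(p,q)+D_\mu(p,q)}{T_\varepsilon(p,q)} .$$

The next lemma restates the method of Anonymous (2027).

**Lemma 2.3 (Charge lower bound).** *We have $1\le\kappa^{\rm ch}_\varepsilon\le\kappa^\star_\varepsilon$. If $\mu$ is balanced, then $\kappa^{\rm ch}_\varepsilon=\kappa^\star_\varepsilon$.*

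*Proof.* By (2), $D_\mu\ge T_0$. If $(F,f)$ satisfies (1), then each $F-\varepsilon F_0-G_j$ has nonnegative divergence and is convex. Along a generic segment, the slope of $F-\varepsilon F_0$ therefore jumps at each wall by at least as much as that of every $G_j$. Integrating gives $D_{F,f}\ge\varepsilon D_0+D_\mu$. If $\mu$ is balanced, Lemma 2.1 supplies a score with equality. ∎

Under common ties, balance holds for binary outcomes, where there are no ridges. It also holds for independent shared components, where $\mu$ is constant on each hyperplane.

## 3 EXACT FACTORS FOR GENERAL ARRANGEMENTS

This section allows any tie rule that is constant on faces. It also allows the all-ties target of Section 5. In each case, $T_0(p,q)$ depends on $q$ only through its face $\sigma$. We write it as $T_0(p,\sigma)$, and note that it vanishes for $p\in\sigma$.

The *star* $\operatorname{st}(x)$ of a vertex $x$ consists of the points of $\Delta$ that lie strictly on the same side as $x$ of every hyperplane missing $x$. Stars are convex, relatively open unions of faces, and they cover $\Delta$.

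For $\Omega=\Delta$ or a star, let $\Lambda(\Omega)$ be the least $\kappa\ge1$ for which there are affine functions $L_\sigma$ with

$$T_0(p,\sigma)\le L_\tau(p)-L_\sigma(p)\le\kappa T_0(p,\sigma)\qquad(\sigma,\tau\subseteq\Omega,\ p\in\tau). \tag{3}$$

This is a finite linear program: subdivide $\bar\tau$ into polytopes on which $T_0(\cdot,\sigma)$ is affine, and check their vertices. The task sum makes it feasible; for all ties, use the score of Appendix D. Put

$$\Lambda_{\rm loc}=\max_x\Lambda(\operatorname{st}(x)).$$

**Theorem 3.1 (Global and local programs).** *For every finite-action family and every $\varepsilon>0$,*

$$\Lambda_{\rm loc}\le\kappa^\star_\varepsilon\le\Lambda(\Delta),\qquad\lim_{\varepsilon\downarrow0}\kappa^\star_\varepsilon=\Lambda(\Delta).$$

*If the baseline is strongly convex, there is a constant $C$, depending on the tasks and baseline, such that*

$$\kappa^\star_\varepsilon\le\max\{\Lambda_{\rm loc},\,1+C/\varepsilon\}.$$

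*In that case $\kappa^\star_\varepsilon\to\Lambda_{\rm loc}$ as $\varepsilon\to\infty$, with equality for all large $\varepsilon$ when $\Lambda_{\rm loc}>1$.*

The baseline disappears when $\varepsilon\downarrow0$, and also when one magnifies a neighborhood of a vertex. This gives the lower bounds. For the last upper bound, we blend the local solutions with a partition of unity. Blending creates an error of order $\|p-q\|^2$, which a heavy baseline absorbs. The proof is in Appendix A.

## 4 SHARP INTEGRABILITY GAPS

All statements in this section assume common ties.

**Theorem 4.1 (Nearly perfect sections, worst possible whole).** *Let $K\ge3$, $m\ge2$ and $0<\eta<1/2$. There are $m$ finite-action tasks on $\Delta_K$ with the following properties for every baseline.*

*(a) For every $\varepsilon>0$, we have $\kappa^{\rm ch}_\varepsilon\le1+\eta$. Moreover, the distortion is at most $1+\eta$ when truths and reports are restricted to any one proper affine section of $\Delta_K$.*

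*(b) $\lim_{\varepsilon\downarrow0}\kappa^\star_\varepsilon=m$. For every $\varepsilon>0$, a smooth-plus-polyhedral score can satisfy (1) only if $\kappa\ge m$.*

*(c) If the baseline is strongly convex, then $\kappa^\star_\varepsilon\le1+\eta$ for all large $\varepsilon$.*

Multiplying the task weights by $s$ is equivalent to dividing $\varepsilon$ by $s$. Hence, at any prescribed $\varepsilon$, property (a) can hold together with $\kappa^\star_\varepsilon\ge m-\eta$.

The tasks depend on two linear statistics of the forecast. In that plane, each task has two private rays and two shared rays meeting at the origin. Balancing all the private charges puts $m$ times the required charge on the shared rays. A segment crossing many private rays would normally reveal this cost.

We hide the cost by adding one heavy component to every task, whose regret dominates on all such segments. Its edges are tied together by closed loops, so they cannot help to restore balance. One loop visits a small neighborhood of every vertex of the simplex. A hyperplane misses one of these neighborhoods, which cuts the loop and lets the heavy component absorb the imbalance. Appendix B gives the construction.

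One further outcome makes the gap independent of the baseline weight.

**Corollary 4.2 (Full gap at every baseline weight).** *For $K\ge4$, $m\ge2$ and $\eta>0$, there are $m$ finite-action tasks such that*

$$\kappa^{\rm ch}_\varepsilon\le1+\eta\quad\text{and}\quad\kappa^\star_\varepsilon=m$$

*for every baseline and every $\varepsilon>0$.*

This cannot happen with three outcomes.

**Theorem 4.3 (Three outcomes).** *For $K=3$ and every $\varepsilon>0$, we have $\Lambda_{\rm loc}\le2\kappa^{\rm ch}_\varepsilon-1$. With a strongly convex baseline, it follows that*

$$\kappa^\star_\varepsilon\le\max\{2\kappa^{\rm ch}_\varepsilon-1,\ 1+C/\varepsilon\}.$$

*Conversely, for every integer $k\ge1$ and every $\eta>0$, there are $2k-1$ tasks with at most three actions each such that $\kappa^{\rm ch}_\varepsilon\le k+\eta$ and $\kappa^\star_\varepsilon\ge2k-1-\eta$ for every $\varepsilon>0$.*

In the plane, segments passing on either side of a vertex measure its imbalance. If the charge bound is $c$, the imbalance can be cancelled using fractions of the tasks' own charges, with total task weight $c-1$. The same estimate shows that $\eta$ cannot be zero in Corollary 4.2.

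**Corollary 4.4 (Exact factor one).** *For every $K$ and $\varepsilon>0$, $\kappa^\star_\varepsilon=1$ if and only if $\kappa^{\rm ch}_\varepsilon=1$.*

Appendix C proves both results.

## 5 PROTECTING EVERY TIED ACTION

Let $\overline R_j(p,q)$ be the maximum of $G_j(p)-L(p)$ over all pieces $L$ active at $q$. Define $\overline\kappa^\star_\varepsilon$ by using $\overline R_j$ in place of $R_j$. For binary outcomes, Anonymous (2027, Theorem E.1) shows that this doubles the interior charges. In general, the worst-case multiplier is the number of outcomes.

**Theorem 5.1 (Sharp all-ties factor).** *Fix $K\ge2$, $m\ge1$, a baseline and $\varepsilon>0$. The supremum of $\overline\kappa^\star_\varepsilon$ over families of $m$ finite-action tasks, with arbitrary positive weights, is $mK$. For the single task of $K$-class classification under zero–one loss, $\overline\kappa^\star_\varepsilon=K$.*

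The upper bound multiplies each task by $K$ and selects the centroid of its tied pieces. For the lower bound, balance forces the large charge needed at a $K$-way tie to persist along all facets of that task. See Appendix D.

## 6 RELATED WORK

The closest work is Anonymous (2027). The distortion, its interpretation as a risk ratio, the sum bound and the facet-charge argument are all due to that paper. Elliott et al. (2016) study how the score affects different users under misspecification. Binary score design rests on the threshold representation of Schervish (1989). In that setting, Sharma (2026) obtains a sharp regret multiplier from the pointwise maximum of several threshold densities. Integrability is automatic in one dimension, so the gaps above do not arise there.

Balanced weights are classical in polytope theory (McMullen, 1996). Tran & Wang (2022) balance a planar fan by adding one ray. Brandenburg et al. (2024) show that a proposed higher-dimensional extension fails, and describe the decompositions compatible with a fixed complex by a polyhedron. Those papers seek few linear pieces. Our objective is a ratio of divergences, and the upper inequality in (1) forbids new facets, so adding a ray is not allowed.

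Three further ideas are borrowed. Propagating weights through trivalent vertices is the standard argument for indecomposability of polytopes and convex functions (Shephard, 1963; Johansen, 1974). Passing from local to global difference-of-convex representations goes back to Hartman (1959); Lemma A.2 is a version that preserves a two-sided divergence bound. The centroid inequality in Appendix D is due to Minkowski and Radon (see Grünbaum, 1963).

## 7 CONCLUSION AND LIMITATIONS

For general arrangements, facet charges and smooth-plus-polyhedral scores can each lose the entire factor $m$. Finite linear programs give the correct limits, and glued scores reach the heavy-baseline limit under strong convexity.

We give no finite formula at intermediate baseline weights. The programs can be large, and the gluing constant depends on the arrangement. The main example uses a heavily weighted shared component whose number of actions grows with $m$. It is a worst case, and we make no claim about how often such gaps occur in applications.

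## A GLOBAL AND LOCAL PROGRAMS

### A.1 Limits and gluing

**Lemma A.1 (Vanishing slack).** *Let $\Omega$ be $\Delta$ or a star. Suppose pairs $(F_n,f_n)$ have divergences satisfying $T_0\le D_n\le\kappa T_0+\delta_n$ on $\Omega^2$, where $\kappa\ge1$ and $\delta_n\to0$. Then $\Lambda(\Omega)\le\kappa$.*

*Proof.* Choose $q_\sigma\in\sigma$ for each face in $\Omega$, and put

$$L_{n,\sigma}(p)=F_n(q_\sigma)+\langle f_n(q_\sigma),p-q_\sigma\rangle .$$

The differences

$$L_{n,\tau}-L_{n,\sigma}=D_n(\cdot,q_\sigma)-D_n(\cdot,q_\tau)$$

are affine and uniformly bounded on $\Omega$, which has nonempty interior. Subtract $L_{n,\sigma_0}$ for one fixed face, and pass to a subsequence along which all the differences converge. For $p\in\tau$ we have $0\le D_n(p,q_\tau)\le\delta_n$. The limits therefore satisfy (3). ∎

**Lemma A.2 (Gluing).** *Let finitely many relatively open sets $O_i$ cover $\Delta$. Suppose bounded pairs $(H_i,h_i)$ have divergences satisfying $T_0\le D_i\le\Lambda T_0$ on $O_i^2$. If the baseline is strongly convex, then $\kappa^\star_\varepsilon\le\max\{\Lambda,1+C/\varepsilon\}$ for some $C$ independent of $\varepsilon$.*

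*Proof.* Extend each pair by zero to $\Delta$. Choose smooth functions $\chi_i\ge0$ that sum to one on $\Delta$, with $\Delta\cap\operatorname{supp}\chi_i\subset O_i$.

By compactness there is $r>0$ such that $q\in O_i$ whenever $p,q\in\Delta$, $\chi_i(p)>0$ and $\|p-q\|<r$. When $\|p-q\|\ge r$, the bounded quantities $|D_i|$ and $T_0$ are at most a constant times $\|p-q\|^2$. Hence, whenever $\chi_i(p)>0$,

$$T_0-C_1\|p-q\|^2\le D_i\le\Lambda T_0+C_1\|p-q\|^2 .$$

Set $H=\sum_i\chi_iH_i$ and $h=\sum_i(\chi_ih_i+H_i\nabla\chi_i)$. Expanding the definition gives

$$D_{H,h}(p,q)=\sum_i\Big[\chi_i(p)D_i(p,q)+H_i(q)D_{\chi_i,\nabla\chi_i}(p,q)+\big(\chi_i(p)-\chi_i(q)\big)\langle h_i(q),p-q\rangle\Big].$$

The last two terms are $O(\|p-q\|^2)$, uniformly on $\Delta^2$. Thus

$$T_0-C_2\|p-q\|^2\le D_{H,h}\le\Lambda T_0+C_2\|p-q\|^2 .$$

Take $F=\varepsilon F_0+H+C_2\|\cdot\|^2$, with the corresponding sum of vector fields. Then

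$$T_\varepsilon\le D_{F,f}\le\Lambda T_0+(\varepsilon+2C_2/\alpha)D_0 ,$$

which proves the claim with $C=2C_2/\alpha$. ∎

### A.2 Proof of Theorem 3.1

A solution of (3) defines a bounded pair by setting $H=L_\sigma$ and $h=\nabla L_\sigma$ on $\sigma$. Its divergence lies between $T_0$ and $\kappa T_0$ on $\Omega^2$. For $\Omega=\Delta$, adding the baseline gives $\kappa^\star_\varepsilon\le\Lambda(\Delta)$. Applying Lemma A.2 to the stars gives the bound under strong convexity.

Suppose $\kappa^\star_{\varepsilon_n}<\kappa$ along a sequence $\varepsilon_n\downarrow0$. Lemma A.1 applies with $\delta_n=\kappa\varepsilon_n\sup D_0$, so $\Lambda(\Delta)\le\kappa$. This proves the limit at zero.

Finally, let $(F,f)$ satisfy (1), and fix a vertex $x$. For $0<t\le1$, the map $p\mapsto p_t=x+t(p-x)$ preserves each face in $\operatorname{st}(x)$. A piece active on such a face is also active at $x$. Every regret on the star is therefore a difference of two affine functions that agree at $x$, and

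$$T_0(p_t,q_t)=tT_0(p,q).$$

Continuity of $\nabla F_0$ gives $D_0(p_t,q_t)=o(t)$ uniformly. Apply Lemma A.1 to the pairs $p\mapsto(F(p_t)/t,\,f(p_t))$. It yields $\Lambda(\operatorname{st}(x))\le\kappa$. ∎

## B THE MAIN EXAMPLE

We first work in $\mathbb R^2$, with coordinates $\xi=(\xi_1,\xi_2)$. The *graph* of a piecewise affine function means its set of kinks.

### B.1 Construction

**Marked rays.** For $1\le j\le m$, let

$$A_j(\xi)=\max\{\xi_1,-\xi_1,j\xi_2,-\xi_2\}.$$

Its graph has two *private* rays, with forces $(\pm j,1)$ at the origin, and two *shared* rays, with forces $(\pm1,-1)$. Call these $2m+2$ rays *marked*, and let $\gamma>0$ be the least angle between two of them. The weights $\mu_A=\max_jw_{A_j}$ are balanced except at the origin, where their total force is $(0,2m-2)$.

**The loop.** Take a convex $K$-gon $\Gamma$ with vertices $v_1,\dots,v_K$ in cyclic order, where $v_1=(0,-1)$ and $v_K=(0,1)$. Choose it so that no vertex lies on a line spanned by a marked ray. Fix an interior point $o$. Let $\ell_i$ be the affine function that vanishes on the $i$th side and has $\ell_i(o)=-1$. Put

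$$V=\max\{0,\ell_1,\dots,\ell_K\}.$$

Its graph consists of the sides of $\Gamma$ and one ray from each $v_i$ pointing away from $o$. Each $v_i$ is trivalent, and the vertical side passes through the origin.

**The projection.** Define an affine map $\Phi:\Delta\to\mathbb R^2$ by $\Phi(e_i)=o+(1+\delta)(v_i-o)$, and let $\Delta^i=\{p\in\Delta:p_i\le1-\eta\}$. At $\delta=0$, the only preimage of $v_i$ is $e_i$. By compactness, we can fix $\delta>0$ so small that $v_i\notin\Phi(\Delta^i)$ for every $i$. Then $\Gamma\subset\operatorname{int}\Phi(\Delta)$. Choose open half-planes $\Omega_i\supset\Phi(\Delta^i)$ with $v_i\notin\Omega_i$.

**The ring.** Fix $N\ge4$ with $2\pi/N<\gamma$. Let $d_n$ be the unit vector at angle $\theta+n\pi/N$, for $n\in\mathbb Z/2N\mathbb Z$. For $r>0$, put

$$U(\xi)=\max\Big\{\max_{n\text{ even}}\langle d_n,\xi\rangle,\ \max_{n\text{ odd}}\big(2\langle d_n,\xi\rangle-r\big)\Big\}.$$

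In the sector between $d_n$ and $d_{n+1}$, the function $U$ is the maximum of pieces $n$ and $n+1$. These two pieces agree along a segment. The $2N$ segments form a closed ring with vertices

$$\frac{r\,d_n}{2-\cos(\pi/N)}\quad(n\text{ odd}),\qquad\frac{r\,d_n}{2\cos(\pi/N)-1}\quad(n\text{ even}).$$

The remaining edges are radial. They run from each odd vertex to the origin, and from each even vertex to infinity. Thus every ring vertex is trivalent.

Choose $\theta$ so that no line $\mathbb Rd_n$ is parallel to a marked ray or to an edge of $V$. Require also that these lines avoid the $v_i$ and every nonzero intersection of a marked ray with the graph of $V$. Only finitely many angles are excluded. Then choose $r$ so that the ring lies in a disk about the origin that is contained in $\operatorname{int}\Phi(\Delta)$ and meets no edge of $V$ except the vertical side.

Away from the origin, the marked rays and the graphs of $U$ and $V$ now meet one another only in transversal crossings of two edge interiors.

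**The tasks.** With $W$ to be fixed below, set

$$S=U+V,\qquad G_j=WS+A_j .$$

The tasks on $\Delta$ are $G_j\circ\Phi$. Each is a maximum of finitely many affine functions, and hence a finite-action task.

Each term $w_H(e)\operatorname{dist}(p,\operatorname{aff}e)$ in (2) is a difference of adjacent affine pieces, so it does not depend on the Euclidean metric. Choose a metric in which $\Phi$ is an orthogonal projection. Chambers, walls and ridges of $\Delta$ then correspond to planar ones in $\operatorname{int}\Phi(\Delta)$, with the same charges and balance conditions. We may therefore compute in the plane, where

$$T_0=WD_S+\max_jD_{A_j},\qquad\mu=Ww_S+\mu_A .$$

### B.2 The ring hides multiple crossings

**Lemma B.1.** *There is $M$, independent of $W$, such that every generic planar pair satisfies*

$$D_{\mu_A}\le\max_jD_{A_j}+MD_U .$$

*Proof.* If $[p,q]$ crosses at most one marked ray, then $D_{\mu_A}=\max_jD_{A_j}$.

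Otherwise, the angle between $p$ and $q$ is at least $\gamma$. Let piece $n$ of $U$ be active at $q$. The vector $d_n$ makes an angle at most $\pi/N$ with $q$, and hence at least $\gamma-\pi/N$ with $p$. Choose $n'$ of the same parity such that $d_{n'}$ is within angle $\pi/N$ of $p$. Comparing pieces $n'$ and $n$ at $p$ gives

$$D_U(p,q)\ge\big(\cos(\pi/N)-\cos(\gamma-\pi/N)\big)\|p\| .$$

The coefficient is positive. All marked rays start at the origin, so (2) bounds $D_{\mu_A}(p,q)$ by a constant times $\|p\|$. ∎

### B.3 Cutting the loop

Fix $t>0$ so that $tw_V=2m-2$ on the vertical side, and choose $W\ge\max\{M,t\}/\eta$.

For each $i$, define weights $\rho_i$ as follows. They equal $tw_V$ on the path $0,v_1,\dots,v_i$ and on the outward rays at $v_1,\dots,v_{i-1}$. They vanish elsewhere. These weights are balanced except at $v_i$ and at the origin, where their force is $(0,2-2m)$. Consequently

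$$w_i=Ww_S+\mu_A+\rho_i$$

is balanced everywhere except at $v_i$. By Lemma 2.1, it is the charge of a convex piecewise affine function $H_i$ on $\Omega_i$. Lemma B.1 and $0\le\rho_i\le tw_V$ give, for all generic planar pairs,

$$T_0\le D_\mu\le D_{w_i}\le T_0+MD_U+tD_V\le(1+\eta)T_0 . \tag{4}$$

With slopes selected from $\mathcal C(q)$, the function $H_i\circ\Phi$ thus has divergence between $T_0$ and $(1+\eta)T_0$ on the relatively open set $O_i=\Delta\cap\Phi^{-1}(\Omega_i)\supset\Delta^i$.

### B.4 Rigidity of the uncut loop

**Lemma B.2.** *If $w$ is balanced throughout $\operatorname{int}\Phi(\Delta)$ and $\mu\le w\le\kappa\mu$, then $\kappa\ge m$.*

*Proof.* The weights vanish off the marked rays and the graphs of $U$ and $V$. At a transversal crossing, linear independence of the two directions forces equal weights on opposite sides. Hence $w$ is constant along each edge, once the vertical side is split at the origin.

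At a trivalent vertex of $U$ or $V$, the three edge directions span the plane. The balance equations there have a one-dimensional solution space, spanned by the original charges.

Following the loop from $v_1$ to $v_K$, we find that $w$ is the same multiple of $w_V$ on both halves of the vertical side. Their forces at the origin cancel. Following the ring, we find that $w$ is one fixed multiple of $w_U$ on all inner radial edges. Their forces also cancel, because $w_U$ is balanced.

The marked rays must therefore balance by themselves. On each of them, $w(e)=b_e\mu_A(e)$ with $1\le b_e\le\kappa$. The second coordinate of the balance equation gives

$$2m\le\sum_{e\text{ private}}b_e=\sum_{e\text{ shared}}b_e\le2\kappa .\qquad∎$$

### B.5 Proof of Theorem 4.1

(a) Equation (4) gives $\kappa^{\rm ch}_\varepsilon\le1+\eta$.

Every proper affine section lies in some $\Delta^i$. Otherwise it would contain points $p^{(1)},\dots,p^{(K)}$ with $p^{(i)}_i>1/2$. These points form a strictly diagonally dominant matrix, so they are linearly independent and affinely span $\Delta$, a contradiction. On $\Delta^i$, the entropy $\varepsilon F_0+H_i\circ\Phi$ has factor at most $1+\eta$.

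(b) Suppose a smooth-plus-polyhedral entropy $B+H$ satisfies (1), where we now allow $\varepsilon\ge0$. Refine the arrangement so that $H$ is affine on chambers. At a point $x$ of a wall $e$ with unit normal $\nu$, test the pair $(x+s\nu,\,x-s\nu)$. As $s\downarrow0$,

$$D_{B+H}=sw_H(e)+o(s),\qquad T_\varepsilon=s\mu(e)+o(s).$$

Therefore

$$\mu\le w_H\le\kappa\mu . \tag{5}$$

In particular, $H$ has no kinks on the added hyperplanes. Its charges are balanced, so Lemma B.2 gives $\kappa\ge m$.

Taking $B=0$ and $\varepsilon=0$ shows that $\Lambda(\Delta)\ge m$. The task sum gives equality, and Theorem 3.1 gives the limit.

(c) The sets $O_i$ cover $\Delta$. Apply Lemma A.2 with $\Lambda=1+\eta$. ∎

### B.6 Proof of Corollary 4.2

We may assume $\eta<1/2$. Take the tasks of Theorem 4.1 on $K-1$ outcomes, and add an outcome on which every action has loss zero. Tildes will denote the extended problem.

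For $p\ne e_K$, write $p=s\bar p+(1-s)e_K$ with $\bar p\in\Delta_{K-1}$, and define $\bar q$ likewise. Each extended piece takes the value $sL(\bar p)$ at $p$. A generic segment $[p,q]$ crosses exactly the cones over the walls crossed by $[\bar p,\bar q]$. Hence

$$\widetilde T_0(p,q)=sT_0(\bar p,\bar q),\qquad\widetilde D_\mu(p,q)=sD_\mu(\bar p,\bar q),$$

where the first identity holds for all $p,q\ne e_K$ and the second for generic pairs. By (4), the extended charge bound is at most $1+\eta$.

Now let a score satisfy (1) for the extended problem. Restrict it to the slice $p_K=1-s$, and divide by $s$. The resulting divergences on $\Delta_{K-1}$ lie between $T_0$ and $\kappa T_0+o(1)$, uniformly as $s\downarrow0$, because the baseline is $C^1$ at $e_K$. Lemma A.1 gives $\kappa\ge\Lambda(\Delta_{K-1})=m$. The baseline plus the task sum attains $m$. ∎

## C THREE OUTCOMES

### C.1 Upper bound in Theorem 4.3

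Put $c=\kappa^{\rm ch}_\varepsilon$ and fix a vertex $x$. Shrinking a generic pair toward $x$ removes the baseline, as in Appendix A.2. Thus

$$T_0\le D_\mu\le cT_0\quad\text{on generic pairs in }\operatorname{st}(x).$$

If $x$ is on the boundary of $\Delta$, its star contains no ridge. Then $\mu$ is integrable there, and $\Lambda(\operatorname{st}(x))\le c$.

Otherwise, $x$ is the only ridge in its star. Place it at the origin and extend the walls to rays with unit directions $u_e$. The last inequalities extend to the plane by homogeneity. For nonnegative weights $w$, set

$$\psi_w(a)=\sum_ew(e)\langle a,u_e\rangle_+ .$$

This is the support function of the zonotope $Z_w=\sum_e[0,w(e)u_e]$. It satisfies

$$\psi_w(a)-\psi_w(-a)=\Big\langle a,\sum_ew(e)u_e\Big\rangle .$$

Write $w_j=w_{G_j}$ and $\psi=\max_j\psi_{w_j}$. Each $w_j$ is balanced, so $\psi$ is even.

Take a unit vector $a$ orthogonal to no $u_e$. For small $s>0$, the segment between $sa+a^\perp$ and $sa-a^\perp$ crosses exactly the rays with $\langle a,u_e\rangle>0$. For this pair, (2) tends to $\psi_w(a)$ as $s\downarrow0$. Therefore $\psi\le\psi_\mu\le c\psi$, for all $a$ by continuity. With $v=\sum_e\mu(e)u_e$, we obtain

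$$\langle a,-v\rangle=\psi_\mu(-a)-\psi_\mu(a)\le(c-1)\psi(a). \tag{6}$$

Since $\psi$ is the support function of $\operatorname{conv}\bigcup_jZ_{w_j}$, the vector $-v$ lies in $c-1$ times this set. There are thus convex coefficients $\theta_j$ and numbers $t_{je}\in[0,1]$ such that the weights

$$\rho(e)=(c-1)\sum_j\theta_jt_{je}w_j(e)$$

have total force $-v$. Then $\mu+\rho$ is balanced, and

$$T_0\le D_{\mu+\rho}\le cT_0+(c-1)\sum_j\theta_jR_j\le(2c-1)T_0 .$$

Lemma 2.1 gives $\Lambda(\operatorname{st}(x))\le2c-1$. The bound on $\kappa^\star_\varepsilon$ follows from Theorem 3.1. ∎

### C.2 Sharpness in Theorem 4.3

The case $k=1$ is immediate. For $k\ge2$, use planar coordinates centered at an interior point of $\Delta_3$. Fix distinct $s_1,\dots,s_{k-1}\in(0,1/k)$. For small $\delta>0$, take the tasks

$$A'_j=\max\{\xi_1,-\xi_1,j\xi_2\}\quad(1\le j\le k),\qquad E_i=\delta|\xi_2-s_i\xi_1|\quad(1\le i<k).$$

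The rays of $A'_j$ have forces $(\pm j,1)$ and $(0,-2)$. Call them *heavy*. No two distinct heavy rays are parallel, and none lies on the kink line of an $E_i$. Constants below do not depend on $\delta$.

If a generic segment crosses at most one heavy ray, the heavy rays contribute at most $T_0$ to $D_\mu$. Each $E_i$ also contributes at most $T_0$, so $D_\mu\le kT_0$.

If it crosses two heavy rays, then $p$ is at distance at least $c_1\|p\|$ from one of their lines, for some $c_1>0$. Heavy charges are at least one, so $T_0\ge c_1\|p\|$. The heavy rays contribute at most $kT_0$, and the $E_i$ contribute $O(\delta)\|p\|$. Thus $\kappa^{\rm ch}_\varepsilon\le k+O(\delta)$ for every $\varepsilon$.

Now let $H$ solve the local program at the origin, with value $\Lambda\le2k-1$. As in (5), $\mu\le w_H\le\Lambda\mu$. Its charges on the lines of the $E_i$ are therefore $O(\delta)$. Vertical balance shows that its charge on the downward ray is at least $2k-O(\delta)$.

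By homogeneity, we may test $p=(\delta,-1)$ and $q=(-1,1/(2k))$. Each $A'_j$ has regret $2\delta$, and $E_i$ has regret $2\delta(1+s_i\delta)$. The segment crosses the downward ray, whose line is at distance $\delta$ from $p$. It also crosses the line of every $E_i$. Hence

$$\Lambda\ge\frac{(2k-O(\delta))\delta+2(k-1)\delta}{2\delta(1+\delta)}=2k-1-O(\delta).$$

Theorem 3.1 gives $\kappa^\star_\varepsilon\ge\Lambda$ for every $\varepsilon$. ∎

### C.3 Proof of Corollary 4.4

Suppose $\kappa^{\rm ch}_\varepsilon=1$. At a point of any ridge, restrict to a small disk in the normal plane. The derivation of (6) applies there with $c=1$, and gives $v=0$. Thus $\mu$ is balanced, and Lemma 2.3 gives $\kappa^\star_\varepsilon=1$. The converse also follows from Lemma 2.3. ∎

## D PROOF OF THEOREM 5.1

**Upper bound.** We use the Minkowski–Radon inequality: a compact convex set $P$ of dimension at most $n$, with centroid $\bar L$, satisfies $-(P-\bar L)\subseteq n(P-\bar L)$.

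The pieces of task $j$ that are active at $q$ agree at $q$. Their convex hull $P$ therefore has dimension at most $K-1$. For each active piece $L$, there is then $L'\in P$ with $K\bar L=L+(K-1)L'$. Since $L'\le G_j$,

$$G_j-L\le K(G_j-\bar L)\le K\overline R_j(\cdot,q).$$

Take the entropy $\varepsilon F_0+K\sum_jG_j$, and select the centroid slope in each task. Its factor is at most $mK$.

**Lower bound.** Let $G_j(p)=\max_k(p_k-b_{jk})$, where the points $b_j\in\Delta$ are generic and within $\delta$ of the barycenter. The task hyperplanes are $p_k-p_l=b_{jk}-b_{jl}$. For generic $b_j$ they are distinct, and no $b_j$ lies on a hyperplane of another task.

If three of these hyperplanes contain a common ridge, their index pairs form a triangle and their oriented offsets sum to zero. Generically this happens only when all three belong to one task. A ridge in the relative interior of a task facet is therefore a crossing of exactly two hyperplanes.

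Let $H$ solve the all-ties program on $\Delta$, with value $\Lambda$. Off ties the target is unchanged, so the crossing argument for (5) gives $\mu\le w_H\le\Lambda\mu$. Balance at crossings makes $w_H$ constant on each task facet. The facets of one task are linked by trivalent ridges near $b_j$, so their charges are a common multiple $t_j$ of the original ones. For $K=2$ this is immediate, since each task has one facet. By Lemma 2.1,

$$H=\sum_jt_jG_j+\text{an affine function}.$$

Near $b_j$, all other tasks are affine. Set $q=b_j$ and $p^{(k)}=b_j+s(\mathbf 1/K-e_k)$ for small $s>0$. Then $G_j(p^{(k)})=s/K$, and the tied action $k$ has regret $s$. The displacements sum to zero over $k$, so all linear terms cancel:

$$t_js=\sum_kD_H(p^{(k)},b_j)\ge Ks .$$

Hence $t_j\ge K$ for every $j$.

For $p=e_1$ and $q$ in a chamber near $e_2$, every task has regret $1+O(\delta)$. It follows that $\Lambda\ge mK-O(\delta)$. By Theorem 3.1, the distortion tends to $\Lambda$ as all task weights are scaled up at fixed $\varepsilon$. Letting $\delta\downarrow0$ proves that the supremum is $mK$.

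For zero–one loss, take $m=1$ and let $b_1$ be the barycenter. The same argument applies inside $\operatorname{st}(b_1)$, and gives $\Lambda(\operatorname{st}(b_1))\ge t_1\ge K$. Theorem 3.1 and the upper bound then give $\overline\kappa^\star_\varepsilon=K$ for every $\varepsilon>0$. ∎
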